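# On the Necessity of Uniform Convexity in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a convex risk can be minimized from a number of samples that does not depend on the dimension. Mirror descent achieves this whenever the geometry admits a uniformly convex regularizer. Such a regularizer is known to be necessary for online learning, but its necessity for independent data has remained open. We prove that it is necessary for Lipschitz losses with a convex mean, even if the learner sees every sampled loss in full and has unlimited computation. Thus, in every Banach space, either mirror descent converges at a polynomial rate, or no method has worst-case error below an absolute constant. The proof builds hard instances by unlearning: each sample forgets a random part of the description of the risk, and this changes nothing at the points that predict the forgotten part well. We also show that the answer is reversed for saddle-point problems and variational inequalities in which every sample is monotone. There, in every geometry, the optimal expected gap equals the Rademacher complexity of linear functions, up to absolute constants.

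## 1 Introduction

### 1.1 Stochastic Optimization and Uniform Convexity

Learning models often have far more parameters than there are samples. It is therefore important to know which geometries allow guarantees that are free of the dimension.

Fix a norm on $\mathbb R^d$ and a compact convex subset $Q$ of its unit ball. Let $P$ be a distribution on $1$-Lipschitz losses $f:Q\to\mathbb R$ whose *risk* $F=\mathbb E_{f\sim P}f$ is convex. Convexity is required only of the mean, as in stochastic approximation (Nemirovski et al., 2009) and in the learning model of Sekhari et al. (2021). A learner receives independent losses $f_1,\dots,f_n\sim P$ *as entire functions* and returns $\hat x\in Q$. Its best possible error is

$$
\mathcal E_n(Q):=\inf_{\text{learners}}\ \sup_P\ \Big[\mathbb E F(\hat x)-\min_Q F\Big]. \tag{1}
$$

The classical bound on (1) comes from mirror descent (Nemirovski and Yudin, 1983). Given a regularizer that is uniformly convex of degree $p$, its error is $O(n^{-1/p})$.

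In online learning, this approach is universal: small regret implies that such a regularizer exists (Sridharan and Tewari, 2010; Srebro et al., 2011). Srebro et al. observe that online and statistical optimality coincide in most, if not all, settings known to them, but they treat only the online case. Sridharan (2012) obtains statistical optimality under further conditions on the geometry. This leaves the following question.

> *If a convex risk can be learned from independent samples, must a uniformly convex regularizer exist?*

Lower bounds that count gradient queries cannot answer it, since our learner may query each sample everywhere. The standard statistical lower bounds have the order of the Rademacher complexity of linear functions. This complexity can be $O(n^{-1/2})$ in spaces that have no uniformly convex regularizer (James, 1978).

Our approach has a parallel in machine unlearning. Doikov and Koloskova (2026) bound the effect of deleting data by a product $\gamma\pi$. Here $\gamma$ is the deleted fraction, and $\pi$ is the *prediction error* of the model on the deleted data. Hence, well-predicted data are cheap to forget.

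In our proof, a similar principle holds for the description of the risk itself. We construct a risk described by many bits, such that every point of $Q$ mispredicts only a few of them. Each sample then forgets a random fraction $\gamma$ of the bits, at a bias of order $\gamma\pi$. If the description is long enough, all $n$ samples forget one common bit that is needed to locate the minimizer.

### 1.2 Contributions

- We construct convex objectives whose defining bits can be *unlearned exactly*. The unlearned loss is Lipschitz, and it equals the original objective wherever the deleted bits are predicted correctly (Lemma 2.1).

- We characterize dimension-free learnability in the model (1), for arbitrary sets and norms (Theorems 3.1 and 3.2). For unit balls of Banach spaces, it is *equivalent to the existence of a uniformly convex regularizer* (Corollary 3.3). To our knowledge, this is the first lower bound for unrestricted learners that stays constant while the Rademacher complexity tends to zero.

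- We show that no regularizer is needed when *every sample* is monotone. For stochastic saddle-point problems and variational inequalities, we determine the optimal expected gap in every geometry (Theorem 3.4). The supremum in the gap is taken inside the expectation. The usual bounds on this *strong* gap require a suitable regularizer (Nemirovski et al., 2009; Juditsky et al., 2011).

### 1.3 Notation

We write $\|\cdot\|_*$ for the dual norm, and assume that $Q$ has nonempty interior. Its diameter is at most $2$. Distributions have finite support of arbitrary size, which avoids questions of measurability. Learners may be randomized.

A *regularizer* is a bounded continuous convex function $\psi$. It is *uniformly convex of degree* $p\ge2$, with constant $\mu>0$, if for all $x,y$ in its domain

$$
\psi\Big(\frac{x+y}2\Big)\le\frac{\psi(x)+\psi(y)}2-\mu\|x-y\|^p. \tag{2}
$$

With independent uniform signs $\sigma_i$, the Rademacher complexity of linear functions is

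$$
\mathcal R_n:=\max_{\|g_1\|_*,\dots,\|g_n\|_*\le1}\ \mathbb E\max_{x\in Q}\frac1n\sum_{i=1}^n\sigma_i\langle g_i,x\rangle .
$$

The sequence $n\mathcal R_n$ is nondecreasing, since $g_i=0$ is allowed.

## 2 Optimization Problem

Let $\theta\in(0,1]$. Points $u_1,\dots,u_N\in Q$ form a *$\theta$-ladder* if there are $1$-Lipschitz affine functions $\ell_1,\dots,\ell_{N-1}$ with

$$
\ell_j(u_i)\ge\theta\quad(i\le j),\qquad \ell_j(u_i)\le-\theta\quad(i>j). \tag{3}
$$

Let $\Lambda(\theta)$ be the greatest length of a $\theta$-ladder. It is finite by compactness. Such sequences go back to James (1972), and $\Lambda$ is a version of the threshold dimension in learning theory.

We build our objectives from a ladder of length $N=2^L$, with $L\ge1$. For $1\le i\le N$, put

$$
U_i(x):=\max\{0,\ \theta+\ell_j(x):j<i\},\qquad V_i(x):=\max\{0,\ \theta-\ell_j(x):j\ge i\}.
$$

For an interval of indices $I=[a,b]$, define its *violation* and its *mass* by

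$$
W_I:=\max\{U_a,V_b\},\qquad m_I:=(U_b-U_a)+(V_a-V_b).
$$

The dyadic subintervals of $[1,N]$ form a binary tree of depth $L$. A *description* $\omega$ assigns to each internal node a pointer to one of its two children. Following the pointers from the root gives a path $I_0\supset I_1\supset\dots\supset I_L=\{i(\omega)\}$. The objective with description $\omega$ is

$$
\boxed{\ F_\omega(x):=\max_{0\le l\le L}\big[W_{I_l}(x)-l\tau\big],\qquad \tau:=\frac{\theta}{2L}.\ } \tag{4}
$$

A maximum with growing offsets is a classical device of Nemirovski and Yudin (1983). The function $F_\omega$ is convex and $1$-Lipschitz, and minimizing it amounts to finding the leaf $i(\omega)$.

We regard a point $x$ as predicting that each pointer leads to a child with more than $3/4$ of its parent's mass. Nodes of mass below $\tau$ are disregarded. The *mispredicted nodes* and the *prediction error* of $x$ are

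$$
\Pi_\omega(x):=\Big\{I_l:\ l<L,\ \ m_{I_l}(x)\ge\tau,\ \ m_{I_{l+1}}(x)\le\tfrac34m_{I_l}(x)\Big\},\qquad \pi_\omega(x):=|\Pi_\omega(x)|.
$$

This quantity controls the cost of deleting a set $D$ of pointers.

**Lemma 2.1.** *Let $\bar\pi:=4\ln(8L/\theta)$.*

1. *For all $\omega$ and all $x\in Q$, we have $\pi_\omega(x)\le\bar\pi$.*
2. *For every set $D$ of internal nodes, there is a $9$-Lipschitz function $f_{\omega,D}:Q\to\mathbb R$ that depends on $\omega$ only through the pointers outside $D$, and satisfies*
$$
f_{\omega,D}(x)=F_\omega(x)\qquad\text{whenever}\qquad D\cap\Pi_\omega(x)=\varnothing. \tag{5}
$$
3. *If $D$ is random and contains each internal node with probability $\gamma$, then the bias $r_\omega:=F_\omega-\mathbb E_Df_{\omega,D}$ is $10\gamma\bar\pi$-Lipschitz on $Q$.*

Thus $f_{\omega,D}$ is an exactly unlearned version of $F_\omega$. The lower bound rests on the difference between two scales. Finding the minimizer takes all $L$ pointers of the path, while the bias grows only with $\ln L$.

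### 2.1 Examples and Assumptions

**Example 1 (Distribution Functions).** Take the $\ell_\infty$-norm and $Q=\{x:0\le x_1\le\dots\le x_d\le1\}$. The $d+1$ vertices $u_i=(\mathbf 1[j\ge i])_{j\le d}$ form a $\frac12$-ladder, with $\ell_j(x)=x_j-\frac12$.

By convexity, the maximum in $\mathcal R_n$ is attained at signed coordinate vectors. Hence $n\mathcal R_n$ is at most the expected maximum of a simple random walk of length $n$. The reflection principle gives $\mathcal R_n\le n^{-1/2}$ for every $d$.

For unit balls, ladders and regularizers are linked by a classical theorem.

**Proposition 2.2** (James, 1972; Enflo, 1972; Pisier, 1975)**.** *Let $X$ be a real Banach space.*

- *If $X$ is superreflexive, it has an equivalent norm $|\cdot|$ such that $\psi=|\cdot|^p$ satisfies (2) for some $p\ge2$ and $\mu>0$.*
- *Otherwise, for every $t\in(0,1)$ and every $N$, there are vectors $u_1,\dots,u_N$ and linear functionals $s_1,\dots,s_N$, all of norm at most $1$, with $s_j(u_i)=t$ for $j\le i$ and $s_j(u_i)=0$ for $j>i$.*

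In the second case, the points $u_i$ form a $\frac t2$-ladder, with $\ell_j=\frac t2-s_{j+1}$.

The next assumption is used only in Section 3.3.

**Assumption 2.3 (Monotone Samples).** Each sample is a pair $(A,h)$. The operator $A:Q\to\mathbb R^d$ is continuous, with $\|A(x)\|_*\le1$. The function $h:Q\times Q\to\mathbb R$ is convex and $1$-Lipschitz in its first argument, and

$$
h(x,y)\le\langle A(x),x-y\rangle,\qquad x,y\in Q. \tag{6}
$$

The error of a point is then $\operatorname{Gap}(x):=\sup_{y\in Q}\mathbb E\,h(x,y)$.

**Example 2 (Variational Inequalities and Saddle Points).** For a monotone operator $A$ as above, take $h(x,y)=\langle A(y),x-y\rangle$. This gives the standard gap of a variational inequality.

Next, let $\varphi$ be a continuously differentiable convex–concave loss on $Q=Q_1\times Q_2$, which is $1$-Lipschitz in each variable. Use the sum of the two norms, and take $A=(\nabla_1\varphi,-\nabla_2\varphi)$ and $h(x,y)=\varphi(x_1,y_2)-\varphi(y_1,x_2)$. This gives the duality gap.

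## 3 Algorithms and Complexity

### 3.1 Gradient Method Baseline

We first show that short ladders suffice for learning, in any geometry. Our method keeps extending a ladder, and it has seen a good point by the time it can no longer do so. It is a stochastic version of the double-oracle method, whose length Assos et al. (2023) bounded through the threshold dimension. After an arbitrarily small smoothing, we may assume that the losses are differentiable (see Appendix A.2).

> **Algorithm 1: Ladder Method**
>
> **Init:** Choose $u_1\in Q$. Fix $\theta\in(0,1]$ and $m\ge1$.
>
> **For** $k=1,2,\dots$
> 1. Run $m$ steps of exponential weights on $u_1,\dots,u_k$. At step $t$, let $y_t$ be the weighted mean of these points. Take a fresh loss $f$, set $g_t=\nabla f(y_t)$, and charge $\langle g_t,u_i\rangle$ to $u_i$.
> 2. Set $\bar y_k=\frac1m\sum_ty_t$ and $a_k(x)=\frac1m\sum_t\langle g_t,y_t-x\rangle$.
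> 3. Choose $u_{k+1}\in Q$ with $a_j(u_{k+1})\ge3\theta$ for all $j\le k$. Stop if there is none.
>
> **Return** the point $\bar y_k$ with the least average loss on $m$ fresh samples.

**Theorem 3.1.** *Let $\Lambda=\Lambda(\theta)$ and $m=\lceil8\theta^{-2}\ln(6\Lambda/\theta)\rceil$. Then $\mathcal E_n(Q)\le7\theta$ for all $n\ge(\Lambda+1)m$.*

### 3.2 Lower Bound by Unlearning

Our main result is that long ladders defeat every learner.

**Theorem 3.2.** *Let $n\ge1$ and $\theta\in(0,1]$. If $\log_2\Lambda(\theta)\ge\lceil8n/\theta\rceil^{3n}$, then*

$$
\mathcal E_n(Q)\ \ge\ \frac{\theta}{54}.
$$

In the hard instance, a typical sample is a multiple of the unlearned loss $f_{\omega,D}$ for a random $D$. A rare additional sample cancels the bias, so that the mean is exactly convex. The noise is very small: near any fixed point, a sample coincides with the risk with probability at least $1-\frac1{2n}$.

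Together, Theorems 3.1 and 3.2 show that $\mathcal E_n\to0$ uniformly over a family of geometries *if and only if* $\Lambda(\theta)$ is bounded over that family for every $\theta$. This characterizes learnability, but it does not give the exact rate. At fixed accuracy, our bounds place the sample complexity between the orders $\ln\ln\Lambda/\ln\ln\ln\Lambda$ and $\Lambda\ln\Lambda$, with $\Lambda$ taken at comparable scales. We do not close this gap.

For a Banach space $X$, let $\mathcal E_n(X)$ be the supremum of (1) over the unit balls of its finite-dimensional subspaces. We can now answer the question of Section 1.1.

**Corollary 3.3.** *For every real Banach space $X$, exactly one of the following holds.*

1. *The unit ball of $X$ has a uniformly convex regularizer of some degree $p$, and mirror descent gives $\mathcal E_n(X)=O(n^{-1/p})$.*
2. *$\mathcal E_n(X)\ge1/108$ for every $n$.*

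### 3.3 Guarantee for Monotone Samples

The unlearned losses of Lemma 2.1 need not be convex. We now show that structure in the individual samples removes the obstruction, even for games. This time it is the learner who deletes data at random.

> **Algorithm 2: Averaging of Unlearned Solutions**
>
> **Init:** Take samples $(A_i,h_i)$, $1\le i\le n$. Set $k=\lfloor n/2\rfloor$.
> 1. Let $J$ be a uniform $k$-element subset of $\{1,\dots,n\}$. Let $T$ be uniform among all subsets of $J$.
> 2. Delete the samples outside $T$, and find $x_T\in Q$ such that
> $$\sum_{i\in T}\langle A_i(x_T),x_T-y\rangle\le0\qquad\text{for all }y\in Q. \tag{7}$$
>
> **Return** $\hat x=\mathbb E_{J,T}\,x_T$.

A solution of (7) exists because the operators are continuous and $Q$ is compact and convex (Hartman and Stampacchia, 1966). We select it by any rule that depends only on the multiset of retained samples.

**Theorem 3.4.** *Under Assumption 2.3, Algorithm 2 satisfies*

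$$
\mathbb E\operatorname{Gap}(\hat x)\ \le\ 8\,\mathcal R_n .
$$

*Conversely, every learner has expected gap at least $\mathcal R_n/6$ on some distribution of constant operators.*

The estimator is a form of bagging (Breiman, 1996). The stability of bagging was established by Soloff et al. (2023), and Montasser (2026) used a leave-one-out analysis of bagged minimizers for robust classification.

Stability arguments directly control the comparison with a *fixed* point $y$, which gives the weak gap (Zhang et al., 2021). The strong gap can be much larger (Bassily et al., 2023), because the best response depends on the sample. We handle this dependence by bounding the error on each deleted sample by an affine function of $y$. These functions have a nonpositive average, and each group of them concentrates on the held-out data.

The method uses neither the norm nor a regularizer. Replacing its expectation by an average of $M$ independent draws adds at most $\sqrt{d/M}$ to the expected gap. Indeed, the gap is $1$-Lipschitz, and John's theorem provides a Euclidean norm between $\|\cdot\|$ and $\sqrt d\,\|\cdot\|$.

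In Example 1, the two models are therefore far apart. With monotone samples, the error is at most $8/\sqrt n$ in every dimension. With only a convex mean, it is at least $1/108$ as soon as $\log_2(d+1)\ge(16n)^{3n}$.

## Appendix A. Proofs

We begin with the basic properties of the objectives (4).

**Proposition A.1.** *The following hold on $Q$.*

*(a) Each $m_I$ is $4$-Lipschitz, with values in $[0,4]$. If $J$ and $J'$ are the children of $I$, then $m_J+m_{J'}\le m_I$.*

*(b) Each $F_\omega$ is convex and $1$-Lipschitz, with values in $[0,2]$ and minimum $0$.*

*(c) For each $x$, all descriptions $\omega$ with $F_\omega(x)<\theta/2$ have the same leaf $i(\omega)$.*

*(d) If the paths of $\omega$ and $\omega'$ both contain $I$, then $|F_\omega-F_{\omega'}|\le(m_I-\tau)_+$.*

*Proof.* The functions $U_i$ and $V_i$ are convex and $1$-Lipschitz. Since $\ell_j(u_N)\le-\theta$, $\ell_j(u_1)\ge\theta$, and $Q$ has diameter at most $2$, they take values in $[0,2]$. Moreover, $U_i$ is nondecreasing in $i$ and $V_i$ is nonincreasing in $i$. This gives (a), and also

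$$
W_I\le W_J\le W_I+m_I\qquad\text{for }J\subseteq I. \tag{8}
$$

We have $W_{I_0}=0$, so $F_\omega\ge0$. For $i=i(\omega)$, condition (3) gives $W_{\{i\}}(u_i)=0$. By (8), $F_\omega(u_i)=0$. This proves (b).

If $F_\omega(x)<\theta/2$, the term $l=L$ in (4) gives $W_{\{i(\omega)\}}(x)<\theta$. On the other hand, for $i<i'$,

$$
W_{\{i\}}(x)+W_{\{i'\}}(x)\ge V_i(x)+U_{i'}(x)\ge(\theta-\ell_i(x))+(\theta+\ell_i(x))=2\theta .
$$

Hence at most one leaf has violation below $\theta$, which proves (c).

For (d), let $I$ have depth $k$. The two paths agree up to $I$. Let $C$ be the maximum in (4) restricted to $l\le k$, which is the same for both. By (8), each term with $l>k$, on either path, is at most

$$
W_I+m_I-(k+1)\tau\le C+m_I-\tau .
$$

So $F_\omega$ and $F_{\omega'}$ both lie between $C$ and $C+(m_I-\tau)_+$. ∎

### A.1 Proof of Lemma 2.1

**Prediction error.** Along the path, the mass starts at no more than $4$ and never increases. After each mispredicted node, it is multiplied by at most $3/4$. If there are $k\ge1$ mispredicted nodes, the mass of the last one lies between $\tau$ and $4(3/4)^{k-1}$. Since $4/\tau=8L/\theta\ge8$, we get

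$$
k\le1+\frac{\ln(8L/\theta)}{\ln(4/3)}\le4\ln(8L/\theta).
$$

**Exact unlearning.** Fix $D$ and the pointers outside $D$. Call a pair $(\omega',y)$ *admissible* if $\omega'$ has these pointers outside $D$, $y\in Q$, and $D\cap\Pi_{\omega'}(y)=\varnothing$. We claim that any two admissible pairs $(\omega,x)$ and $(\omega',y)$ satisfy

$$
F_\omega(x)-F_{\omega'}(y)\le9\|x-y\|. \tag{9}
$$

If the two paths coincide, then $F_\omega=F_{\omega'}$ and (9) is clear. Otherwise, let $I$ be their last common node. The pointers differ at $I$, so $I\in D$. Applying Proposition A.1(d) at either $x$ or $y$, together with the Lipschitz property, gives

$$
F_\omega(x)-F_{\omega'}(y)\le\|x-y\|+\big(\min\{m_I(x),m_I(y)\}-\tau\big)_+. \tag{10}
$$

We may therefore assume that both masses are at least $\tau$. Let $J$ and $J'$ be the children of $I$ chosen by $\omega$ and $\omega'$. By admissibility, neither pair mispredicts $I$. Hence

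$$
m_J(x)>\tfrac34m_I(x),\qquad m_{J'}(y)>\tfrac34m_I(y).
$$

By Proposition A.1(a), the function $q=m_J-m_{J'}$ is $8$-Lipschitz, with $q(x)\ge\frac12m_I(x)$ and $q(y)\le-\frac12m_I(y)$. Thus

$$
\min\{m_I(x),m_I(y)\}\le q(x)-q(y)\le8\|x-y\|.
$$

Substituting this into (10) proves (9).

We now use the extension formula of McShane (1934), with $\inf\varnothing=+\infty$:

$$
f_{\omega,D}(x):=\min\Big\{2,\ \inf_{(\omega',y)\text{ admissible}}\big[F_{\omega'}(y)+9\|x-y\|\big]\Big\}.
$$

This function is $9$-Lipschitz, and its definition involves only $D$ and the pointers outside $D$. Suppose that $(\omega,x)$ is admissible. By (9), the infimum is attained at this pair, and it equals $F_\omega(x)\le2$. This proves (5).

**Bias.** Fix $x\in Q$. For each node, the set of points that mispredict it is closed. Hence $\Pi_\omega(y)\subseteq\Pi_\omega(x)$ for all $y\in Q$ sufficiently close to $x$.

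For such $y$, the function $F_\omega-f_{\omega,D}$ vanishes at both $x$ and $y$, unless $D$ meets $\Pi_\omega(x)$. That event has probability at most $\gamma\bar\pi$, and the function is always $10$-Lipschitz. Therefore,

$$
|r_\omega(y)-r_\omega(x)|\le10\gamma\bar\pi\,\|y-x\|\qquad\text{for all }y\in Q\text{ near }x.
$$

On each segment of $Q$, the function $r_\omega$ is Lipschitz, and so absolutely continuous. The last inequality bounds its derivative wherever the derivative exists. Integrating along the segment completes the proof. ∎

### A.2 Proof of Theorem 3.1

**Smoothing.** Let $v$ have a smooth density with compact support in the interior of $Q$. Replace each loss $f$ by $x\mapsto\mathbb E_vf((1-\rho)x+\rho v)$, where $\rho\in(0,1)$. The new losses are smooth and $1$-Lipschitz, their mean is convex, and their values change by at most $2\rho$. Since $\rho$ is arbitrary, it suffices to bound (1) for differentiable losses with $\|\nabla f\|_*\le1$.

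**Number of phases.** For $k$ experts and losses in $[-1,1]$, suitably tuned exponential weights has regret at most $\sqrt{2m\ln k}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). So, in each phase $k\le\Lambda$, we have $a_k(u_i)\le\theta$ for all $i\le k$.

By construction, $a_j(u_i)\ge3\theta$ for $i>j$. The affine functions $\ell_j=2\theta-a_j$ are $1$-Lipschitz and satisfy (3). Thus the chosen points form a $\theta$-ladder. The method stops after at most $\Lambda$ phases, and it uses at most $(\Lambda+1)m$ samples.

**Accuracy.** Let $x^\star$ minimize $F$. By the stopping rule, $a_k(x^\star)<3\theta$ for some $k$. In every phase, convexity of $F$ gives

$$
F(\bar y_k)-F(x^\star)\le a_k(x^\star)+\frac1m\sum_t\langle\nabla F(y_t)-g_t,\ y_t-x^\star\rangle .
$$

The summands are martingale differences, each with a conditional range of length at most $4$. By the Azuma–Hoeffding inequality, their average exceeds $\theta$ with probability at most $e^{-m\theta^2/8}$.

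Similarly, the final $m$ samples estimate each difference $F(\bar y_k)-F(u_1)$ to within $\theta$, except with probability $2e^{-m\theta^2/8}$.

Outside an event of probability $3\Lambda e^{-m\theta^2/8}\le\theta/2$, some candidate therefore has error at most $4\theta$, and the returned point has error at most $6\theta$. The error never exceeds $2$, so its expectation is at most $7\theta$. ∎

### A.3 Proof of Theorem 3.2

**Parameters.** Set

$$
B=\lceil8n/\theta\rceil,\qquad L=B^{3n},\qquad\eta=\frac1{4n},\qquad\gamma=\frac1{5n\bar\pi}.
$$

By assumption, there is a $\theta$-ladder of length $2^L$, so Lemma 2.1 applies. We have $8L/\theta\le B^{4n}$, $n\le B/8$, and $\ln B\le0.26B$ because $B\ge8$. Hence

$$
\frac1\gamma=20n\ln\frac{8L}\theta\le80n^2\ln B\le\frac54B^2\ln B\le\frac{B^3}3,\qquad\text{so}\qquad L\gamma^n\ge3. \tag{11}
$$

**The distribution.** Let $D$ contain each internal node independently with probability $\gamma$. Define $P_\omega$ as the law of

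$$
f=\begin{cases}\ \frac19f_{\omega,D}&\text{with probability }1-\eta,\\[4pt]\ \frac19\Big(F_\omega+\frac{1-\eta}\eta\,r_\omega\Big)&\text{with probability }\eta.\end{cases}
$$

We call the second outcome a *correction*. By Lemma 2.1, both outcomes are $1$-Lipschitz, since $1+10\gamma\bar\pi/\eta=9$. The mean is

$$
\tfrac19\big[(1-\eta)(F_\omega-r_\omega)+\eta F_\omega+(1-\eta)r_\omega\big]=\tfrac19F_\omega .
$$

It is convex, so $P_\omega$ is allowed in (1).

**A pointer that all samples forget.** Draw $\omega$ uniformly. Independently of it, draw the sets $D_1,\dots,D_n$ and the $n$ coins that decide which samples are corrections. Put $D_*=D_1\cap\dots\cap D_n$.

Let $G$ be the event that no sample is a correction and the path of $\omega$ meets $D_*$. Given $\omega$, each of the $L$ internal nodes of its path lies in $D_*$ independently with probability $\gamma^n$. By (11),

$$
\mathbb P(G)=(1-\eta)^n\big(1-(1-\gamma^n)^L\big)\ge\tfrac34(1-e^{-3})>\tfrac23 .
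$$

Now condition on the sets $D_t$, the coins, the learner's randomness, and all pointers outside $D_*$. These data determine whether $G$ holds, because we can follow the path until it first meets $D_*$.

On $G$, they also determine all $n$ samples, by Lemma 2.1. Hence they determine the output $\hat x$. However, the first pointer of the path that lies in $D_*$ is still uniform. So any given leaf equals $i(\omega)$ with conditional probability at most $1/2$.

By Proposition A.1(c), on $G$ we have $F_\omega(\hat x)\ge\theta/2$ with conditional probability at least $1/2$. The risk $F_\omega/9$ has minimum zero. Its expected excess, averaged over $\omega$, is therefore at least

$$
\frac23\cdot\frac12\cdot\frac{\theta}{18}=\frac\theta{54}.
$$

The same bound then holds for some fixed $\omega$. ∎

### A.4 Proof of Corollary 3.3

Suppose that $X$ is not superreflexive. Fix $n$ and $t\in(0,1)$. By Proposition 2.2, the unit balls of its finite-dimensional subspaces contain arbitrarily long $\frac t2$-ladders. Theorem 3.2 gives $\mathcal E_n(X)\ge t/108$. Letting $t\to1$ yields the second alternative.

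Suppose now that $X$ is superreflexive. Proposition 2.2 provides a regularizer $\psi$ that satisfies (2), with values in some interval $[0,\Omega]$ on the unit ball. We recall the standard analysis of mirror descent in its lazy form.

Restrict $\psi$ to the unit ball $Q$ of a finite-dimensional subspace, and smooth the losses as in Appendix A.2. For $\lambda>0$, let

$$
\Phi_t(x)=\lambda\psi(x)+\sum_{s<t}\langle g_s,x\rangle,\qquad x_t=\arg\min_Q\Phi_t,\qquad g_t=\nabla f_t(x_t).
$$

By (2), $\Phi_t(y)\ge\Phi_t(x_t)+2\lambda\mu\|y-x_t\|^p$ for all $y\in Q$. Adding these inequalities for $t$ and $t+1$, we get

$$
4\lambda\mu\|x_t-x_{t+1}\|^p\le\langle g_t,x_t-x_{t+1}\rangle\le\|x_t-x_{t+1}\|.
$$

Next, $\Phi_{t+1}(x_{t+1})\ge\Phi_t(x_t)+\langle g_t,x_{t+1}\rangle$. Summing over $t$ gives $\sum_{t\le n}\langle g_t,x_{t+1}-x^\star\rangle\le\lambda\Omega$, where $x^\star$ minimizes $F$. With $\lambda=n^{(p-1)/p}$, these bounds yield

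$$
\frac1n\sum_{t=1}^n\langle g_t,x_t-x^\star\rangle\le\Big(\Omega+(4\mu)^{-1/(p-1)}\Big)n^{-1/p}.
$$

Given the past, $g_t$ has mean $\nabla F(x_t)$. By convexity of $F$, the right-hand side also bounds the expected error of $\frac1n\sum_tx_t$. The bound does not depend on the subspace, so the first alternative holds. The two alternatives are clearly incompatible. ∎

### A.5 Proof of Theorem 3.4

Add an independent sample with index $0$, used only in the analysis. For a set $J$ of indices and $i\notin J$, let $T$ be uniform among the subsets of $J$. Define

$$
x^J:=\mathbb E_Tx_T,\qquad x^{J,i}:=\mathbb E_Tx_{T\cup\{i\}},\qquad\Delta_{J,i}:=\|x^{J,i}-x^J\|,
$$

$$
c_{J,i}(y):=\mathbb E_T\big\langle A_i(x_{T\cup\{i\}}),\ x_{T\cup\{i\}}-y\big\rangle .
$$

The function $c_{J,i}$ is affine and $1$-Lipschitz. Using the Lipschitz property of $h_i$, then its convexity, and then (6), we obtain

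$$
h_i(x^J,y)\le h_i(x^{J,i},y)+\Delta_{J,i}\le c_{J,i}(y)+\Delta_{J,i},\qquad y\in Q. \tag{12}
$$

**Two deterministic bounds.** Let $S$ be a set of $k+1$ indices, and let $T$ be uniform among its subsets. Put $\sigma_i=1$ if $i\in T$, and $\sigma_i=-1$ otherwise. Then

$$
x^{S\setminus\{i\},i}-x^{S\setminus\{i\}}=2\,\mathbb E_T[\sigma_ix_T].
$$

Choose $g_i$ with $\|g_i\|_*\le1$ that attains the norm of this vector. The vectors $g_i$ do not depend on $T$, so

$$
\sum_{i\in S}\Delta_{S\setminus\{i\},i}=2\,\mathbb E_T\Big\langle\sum_{i\in S}\sigma_ig_i,\ x_T\Big\rangle\le2(k+1)\mathcal R_{k+1}. \tag{13}
$$

Moreover, by (7), for every $y\in Q$,

$$
\sum_{i\in S}c_{S\setminus\{i\},i}(y)=2\,\mathbb E_T\sum_{i\in T}\langle A_i(x_T),x_T-y\rangle\le0. \tag{14}
$$

**Upper bound.** For a $k$-element set $J\subseteq\{1,\dots,n\}$, let

$$
\bar c_J:=\mathbb E_0\,c_{J,0},\qquad\hat c_J:=\frac1{n-k}\sum_{i\in\{1,\dots,n\}\setminus J}c_{J,i},
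$$

where $\mathbb E_0$ averages over the sample with index $0$.

Choosing $J$ uniformly and then $i\notin J$ is the same as choosing $S=J\cup\{i\}$ uniformly and then $i\in S$. Hence (14) gives $\mathbb E_J\hat c_J(y)\le0$ for all $y$. Since $\hat x=\mathbb E_Jx^J$, convexity and (12) with $i=0$ imply

$$
\operatorname{Gap}(\hat x)\le\sup_{y\in Q}\mathbb E_J\bar c_J(y)+\mathbb E_J\mathbb E_0\Delta_{J,0}\le\mathbb E_J\sup_{y\in Q}\big[\bar c_J(y)-\hat c_J(y)\big]+\mathbb E_J\mathbb E_0\Delta_{J,0}.
$$

Fix $J$ and condition on its samples. The functions $c_{J,i}$, $i\notin J$, are then independent and identically distributed, with mean $\bar c_J$. Their constant terms contribute zero in expectation, and their slopes have dual norm at most $1$. By symmetrization, the first term on the right has expectation at most $2\mathcal R_{n-k}$.

By exchangeability and (13), the second term has expectation at most $2\mathcal R_{k+1}$.

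Both $n-k$ and $k+1$ lie in $[n/2,n]$. Since $j\mathcal R_j$ is nondecreasing, each of these two complexities is at most $2\mathcal R_n$. The total is at most $8\mathcal R_n$.

**Lower bound.** We use the standard argument with hidden signs. Let $g_1,\dots,g_n$ attain the maximum in $\mathcal R_n$. Draw independent uniform signs $\sigma_{ij}$, for $i\le n$ and $j\le3$. A sample picks a pair $(i,j)$ uniformly and returns $A\equiv-\sigma_{ij}g_i$, with $h(x,y)=\langle A,x-y\rangle$. For $w=\sum_{i,j}\sigma_{ij}g_i$, we have

$$
3n\operatorname{Gap}(x)=\max_{y\in Q}\langle w,y\rangle-\langle w,x\rangle .
$$

Each sum $\sum_j\sigma_{ij}$ has a uniform sign, independent of its absolute value, and this absolute value has mean $3/2$. By Jensen's inequality,

$$
\mathbb E\max_{y\in Q}\langle w,y\rangle\ge\tfrac32\,n\mathcal R_n .
$$

Now condition on the sampled pairs $(i,j)$. There are at most $n$ distinct ones, and the signs of all other pairs are independent of the learner's output $\hat x$. Hence $\mathbb E\langle w,\hat x\rangle\le n\mathcal R_n$.

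The expected gap is thus at least $\mathcal R_n/6$ on average over the signs, and therefore for some fixed choice of them. ∎
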